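\documentclass[12pt]{elsarticle}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\J}{\mathrm J}
\newcommand{\E}{\mathbb E}

\begin{document}

\begin{frontmatter}

\title{A short proof of the error bound for estimator averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Several estimators of a parameter can be averaged with weights that minimize an estimated quadratic risk over a convex set. Lavancier and Rochet bounded the distance from this average to the oracle, for every outcome of the experiment. A proof of their theorem in three displayed formulas is given, under the same assumptions and with the same constant. The idea is that if the estimated weights were far from the optimal ones, a mixture of the two would beat the oracle. No gradient, projection theorem or decomposition of the excess risk is needed. Asymptotic optimality follows in a few lines, and a Gaussian example shows that the constant cannot be lowered.
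\end{abstract}

\end{frontmatter}

\section{Introduction}\label{intro}

Suppose that $k$ estimators of a parameter $\theta$ are available and that none of them is known to be the best. Among their weighted averages, the one with the smallest quadratic risk is called the oracle. Its weights depend on the mean squared error matrix $\Sigma$ of the estimators, which in practice must be replaced by an estimate $\hat\Sigma$. The question is how far this substitution moves the average from the oracle.\\

The procedure is classical in forecasting, following Bates and Granger \cite{bates}, and has a counterpart in least squares model averaging \cite{hansen}. Lavancier and Rochet \cite{LR} developed it for general estimation problems, with possibly several parameters. It was later applied to spatial point processes \cite{tutorial} and to kernel density estimation \cite{CLR}. The main result of \cite{LR}, their Theorem~3.1, controls the distance to the oracle by the relative error of the estimated risk, whatever the dependence between $\hat\Sigma$ and the initial estimators.

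The only proof of this theorem that we know is the original one. After an application of the Cauchy--Schwarz inequality, it differentiates the risk to obtain a variational inequality, and deduces that the squared distance between the weights is at most the excess risk. The excess risk is then split into two deviation terms. Bounding them leaves an estimated risk on the right-hand side, which a second round of inequalities removes. An additive splitting is also used in \cite{CLR}, where only the losses are compared.\\

The purpose of this note is to give a more direct proof. We compare risks by multiplication, so that the constant of the theorem appears at once as $(1+\delta)^2-1$, and we insert this comparison in the formula for the risk of a mixture of two weights. The Cauchy--Schwarz step is kept from \cite{LR}.

Both devices are known in other settings. The multiplicative comparison is the standard argument for sketched least squares, see \cite[Proposition~5.3]{KT}, where the result is attributed to Sarl\'os \cite{sarlos}. Epperly \cite[Appendix~A]{epperly} combines it with the Pythagorean theorem to bound the distance between the exact and the sketched residuals. This is the closest argument that we know. It concerns unconstrained problems and relies on an orthogonality relation that fails for general convex constraints. The formula for the risk of a mixture is the ambiguity decomposition of Krogh and Vedelsby \cite{KV}, and we use it in the way that is customary for strongly convex functions. Our contribution is to observe that these two elementary facts give the theorem of \cite{LR} at full strength, and that the resulting constant is optimal.\\

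Section~\ref{construction} recalls the procedure. Section~\ref{theory} states the error bound and its asymptotic consequence, and Section~\ref{example} applies the bound to an example where it is sharp. The Appendix contains the proofs, which rely on none of the works cited.

\section{The averaging procedure}\label{construction}

We adopt the setting of \cite{LR}. Let $\theta=(\theta_1,\dots,\theta_d)^\top\in\mathbb R^d$. For each $j$ we have $k_j\geq1$ estimators of $\theta_j$, and all of them are stacked in a vector $\mathbf T\in\mathbb R^k$, with $k=k_1+\dots+k_d$. Let $\J$ be the $k\times d$ matrix whose entry $(i,j)$ is $1$ if $T_i$ is an estimator of $\theta_j$ and $0$ otherwise. The matrix
$$\Sigma=\E\big[(\mathbf T-\J\theta)(\mathbf T-\J\theta)^\top\big]$$
is supposed to be finite and non-singular. The weights range over a non-empty closed convex subset $\Lambda$ of
$$\Lambda_{\max}=\{\lambda\in\mathbb R^{k\times d}:\ \lambda^\top\J=\mathrm I\}.$$
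For $d=1$, the constraint says that the weights add up to one.

Given a symmetric positive definite $k\times k$ matrix $\hat\Sigma$, possibly random, define the risk and the estimated risk by
$$R(\lambda)=\tr(\lambda^\top\Sigma\lambda),\qquad \hat R(\lambda)=\tr(\lambda^\top\hat\Sigma\lambda),\qquad \lambda\in\mathbb R^{k\times d}.$$
These positive definite quadratic forms attain their minima on $\Lambda$. The oracle and the averaging estimator are $\hat\theta^*=\lambda^{*\top}\mathbf T$ and $\hat\theta=\hat\lambda^\top\mathbf T$, where
$$\lambda^*=\arg\min_{\lambda\in\Lambda}R(\lambda),\qquad \hat\lambda=\arg\min_{\lambda\in\Lambda}\hat R(\lambda).$$
Since $\lambda^*$ is non-random and $\hat\theta^*-\theta=\lambda^{*\top}(\mathbf T-\J\theta)$, we have $R(\lambda^*)=\E\Vert\hat\theta^*-\theta\Vert^2$, with $\Vert\cdot\Vert$ the Euclidean norm.

The benefit of mixing two weights $\lambda$ and $\mu$ is measured by the identity
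\begin{equation}\label{mix}
R\big((1-t)\lambda+t\mu\big)=(1-t)R(\lambda)+tR(\mu)-t(1-t)R(\mu-\lambda).
\end{equation}
Indeed, $R(\lambda)$ is the sum of the squared entries of $\Sigma^{\frac12}\lambda$, and for real numbers $((1-t)x+ty)^2=(1-t)x^2+ty^2-t(1-t)(y-x)^2$.

\section{Theoretical results}\label{theory}

\subsection{Non-asymptotic error bound}

The error made on $\Sigma$ is measured in \cite{LR} by
$$\delta_\Lambda(\hat\Sigma,\Sigma)=\sup_{\lambda\in\Lambda}\ \max\left\{\left|1-\frac{\hat R(\lambda)}{R(\lambda)}\right|,\ \left|1-\frac{R(\lambda)}{\hat R(\lambda)}\right|\right\},$$
which is finite because both forms are positive definite and $0\notin\Lambda$.

\begin{theorem}[Lavancier and Rochet]\label{main}
Let $\Lambda\subseteq\Lambda_{\max}$ be non-empty, closed and convex, and let $\hat\Sigma$ be symmetric positive definite. Set $\delta=\delta_\Lambda(\hat\Sigma,\Sigma)$ and $\mathbf S=\Sigma^{-\frac12}(\mathbf T-\J\theta)$. Then, for every outcome,
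\begin{equation}\label{bound}
\Vert\hat\theta-\hat\theta^*\Vert^2\leq(2\delta+\delta^2)\ \Vert\mathbf S\Vert^2\ \E\Vert\hat\theta^*-\theta\Vert^2.
\end{equation}
\end{theorem}

The reason is as follows. Passing from $R$ to $\hat R$ and back costs a factor $1+\delta$ each way, so $\hat\lambda$ minimizes $R$ up to a factor $(1+\delta)^2$. By \eqref{mix}, mixing a proportion $t$ of $\hat\lambda$ into $\lambda^*$ then costs at most $t(2\delta+\delta^2)R(\lambda^*)$ and gains $t(1-t)R(\hat\lambda-\lambda^*)$. As $\lambda^*$ is optimal, the gain cannot exceed the cost. We add two comments on the proof.

\begin{itemize}
\item Each assumption enters once: the inequality $R\leq(1+\delta)\hat R$ at $\hat\lambda$, the inequality $\hat R\leq(1+\delta)R$ at $\lambda^*$, the minimality of $\hat\lambda$, that of $\lambda^*$, and the convexity of $\Lambda$. Uniqueness of the minimizers plays no role.

\item The argument is deterministic. Once the outcome is fixed, $\hat\lambda$ is just a point of $\Lambda$, and $R(\hat\lambda)$ is the value of a quadratic form at this point. It is never identified with the mean squared error of $\hat\theta$, which is why $\hat\Sigma$ may depend on $\mathbf T$ in any way.
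\end{itemize}

\subsection{Asymptotic study}

For completeness, we also recover the asymptotic optimality result of \cite[Section~3.2]{LR}. Let $\mathbf T$ and $\hat\Sigma$ depend on a sample size $n$, shown as an index, while $k$, $d$ and $\Lambda$ stay fixed. Write $\alpha_n=\E\Vert\hat\theta_n^*-\theta\Vert^2$, and let $\alpha_{n,j}$ and $\hat\alpha_{n,j}$ be the $j$-th diagonal entries of $\lambda_n^{*\top}\Sigma_n\lambda_n^*$ and $\hat\lambda_n^\top\hat\Sigma_n\hat\lambda_n$. The set $\Lambda$ is called a cylinder if it is a product $\Lambda_1\times\dots\times\Lambda_d$ of sets of columns.

\begin{proposition}[Lavancier and Rochet]\label{asymp}
In the setting of Theorem~\ref{main}, suppose that $\hat\Sigma_n\Sigma_n^{-1}\to\mathrm I$ in probability. Then
\begin{equation}\label{opt}
\Vert\hat\theta_n-\theta\Vert^2=\Vert\hat\theta_n^*-\theta\Vert^2+o_p(\alpha_n).
\end{equation}
If in addition $\Lambda$ is a cylinder and $\alpha_{n,j}^{-1/2}(\hat\theta^*_{n,j}-\theta_j)$ converges in distribution for some $j$, then $\hat\alpha_{n,j}^{-1/2}(\hat\theta_{n,j}-\theta_j)$ converges to the same limit.
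\end{proposition}

The proof follows the outline of \cite{LR}, with their auxiliary lemma on operator norms reduced to its observation on the spectra of similar matrices.

\section{Application to two Gaussian estimators}\label{example}

We show that the factor $2\delta+\delta^2$ in Theorem~\ref{main} cannot be lowered, for any value of $\delta>0$. Put $c=1+\delta$ and take $b\in(1,c)$. With $\xi_1,\xi_2$ independent standard Gaussian variables, consider the two estimators of $\theta\in\mathbb R$
$$T_1=\theta+\xi_1,\qquad T_2=\theta+\xi_1+\sqrt{bc-1}\ \xi_2.$$
Their mean squared error matrix and our choice of $\hat\Sigma$ are the positive definite matrices
$$\Sigma=\begin{pmatrix}1&1\\1&bc\end{pmatrix},\qquad \hat\Sigma=\begin{pmatrix}c&b\\b&b\end{pmatrix}.$$
Let $\Lambda$ be the set of convex weights $\lambda=(1-s,s)^\top$, $0\leq s\leq1$. Then
$$R(\lambda)=1+(bc-1)s^2,\qquad \hat R(\lambda)=b+(c-b)(1-s)^2.$$
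The first function increases with $s$ and the second decreases. Hence $\hat\theta^*=T_1$, $\hat\theta=T_2$, and the ratio $\hat R/R$ decreases from $c$ to $1/c$, so that $\delta_\Lambda(\hat\Sigma,\Sigma)=\delta$. Moreover $\mathbf T-\J\theta=L(\xi_1,\xi_2)^\top$ for a square matrix $L$ with $LL^\top=\Sigma$, whence $\Vert\mathbf S\Vert^2=\xi_1^2+\xi_2^2$. Therefore
$$\frac{\Vert\hat\theta-\hat\theta^*\Vert^2}{\Vert\mathbf S\Vert^2\ \E\Vert\hat\theta^*-\theta\Vert^2}=(bc-1)\,\frac{\xi_2^2}{\xi_1^2+\xi_2^2}.$$
Given $C<2\delta+\delta^2=c^2-1$, choose $b$ such that $bc-1>C$. The above ratio then exceeds $C$ with positive probability, so \eqref{bound} is false with $C$ in place of $2\delta+\delta^2$.

This does not exclude better bounds for particular constraint sets. For $d=1$ and $\Lambda=\Lambda_{\max}$, the Kantorovich inequality gives an excess risk of second order in the error on $\Sigma$, see for instance \cite[Corollary~2.6]{fonseca}.

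\section{Appendix}

\subsubsection*{Proof of Theorem \ref{main}.}

\noindent Fix the outcome, and write $h=\hat\lambda-\lambda^*$ and $\tilde\delta=(1+\delta)^2-1=2\delta+\delta^2$. On $\Lambda$, each of $R$ and $\hat R$ is at most $1+\delta$ times the other, and $\hat\lambda$ minimizes $\hat R$. Thus
$$R(\hat\lambda)\leq(1+\delta)\hat R(\hat\lambda)\leq(1+\delta)\hat R(\lambda^*)\leq(1+\tilde\delta)R(\lambda^*).$$
For $0<t<1$, the mixture $(1-t)\lambda^*+t\hat\lambda$ belongs to $\Lambda$, so by \eqref{mix},
$$0\leq R\big((1-t)\lambda^*+t\hat\lambda\big)-R(\lambda^*)\leq t\,\big[\tilde\delta R(\lambda^*)-(1-t)R(h)\big].$$
The bracket is non-negative for arbitrarily small $t$, hence $R(h)\leq\tilde\delta R(\lambda^*)$. Finally, $h^\top\J=0$ gives $\hat\theta-\hat\theta^*=(\Sigma^{\frac12}h)^\top\mathbf S$, and the Cauchy--Schwarz inequality in each coordinate yields
$$\Vert\hat\theta-\hat\theta^*\Vert^2\leq R(h)\,\Vert\mathbf S\Vert^2\leq\tilde\delta\,\Vert\mathbf S\Vert^2\,R(\lambda^*),$$
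which is \eqref{bound}.\qed

\subsubsection*{Proof of Proposition \ref{asymp}.}

\noindent Let $\epsilon_n=o_p(1)$ be the operator norm of $\hat\Sigma_n\Sigma_n^{-1}-\mathrm I$. We may work on the event $\{\epsilon_n<1\}$, whose probability tends to one. The symmetric matrix $\Sigma_n^{-1/2}\hat\Sigma_n\Sigma_n^{-1/2}$ is similar to $\hat\Sigma_n\Sigma_n^{-1}$, so its eigenvalues lie within $\epsilon_n$ of $1$. This means that
\begin{equation}\label{sandwich}
(1-\epsilon_n)\,x^\top\Sigma_nx\leq x^\top\hat\Sigma_nx\leq(1+\epsilon_n)\,x^\top\Sigma_nx,\qquad x\in\mathbb R^k,
\end{equation}
and so $\delta_\Lambda(\hat\Sigma_n,\Sigma_n)\leq\epsilon_n/(1-\epsilon_n)$. As $\E\Vert\mathbf S_n\Vert^2=k$, Theorem~\ref{main} gives $\Vert\hat\theta_n-\hat\theta_n^*\Vert^2=o_p(\alpha_n)$. Since $\Vert\hat\theta_n^*-\theta\Vert^2=O_p(\alpha_n)$ by Markov's inequality, expanding the square proves \eqref{opt}.

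If $\Lambda$ is a cylinder, the $j$-th columns of $\lambda_n^*$ and $\hat\lambda_n$ minimize $x^\top\Sigma_nx$ and $x^\top\hat\Sigma_nx$ over the convex set $\Lambda_j$, with minima $\alpha_{n,j}$ and $\hat\alpha_{n,j}$. By \eqref{sandwich}, the proof of Theorem~\ref{main} applies to these columns with $\delta=\epsilon_n/(1-\epsilon_n)$, and shows that $(\hat\theta_{n,j}-\hat\theta^*_{n,j})^2=o_p(\alpha_{n,j})$. Taking minima over $\Lambda_j$ in \eqref{sandwich} gives $|\hat\alpha_{n,j}/\alpha_{n,j}-1|\leq\epsilon_n$. Slutsky's lemma concludes the proof.\qed

\end{document}
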